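# The Price of High-Order Moments for Extrapolated Markovian LSA

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the high-order error bounds for Richardson-Romberg (RR) extrapolation in Markovian linear stochastic approximation (LSA) can be improved by changing the step sizes and weights. We consider all linear combinations of iterates, taken from any number of runs with arbitrary step-size schedules. For every such estimator, control of the $p$-th moment forces a second-order error that grows polynomially in $p$. We find the sharp form of this trade-off, including its dependence on the mixing time. The lower bound uses two-dimensional problems driven by a four-state chain. The matching estimator needs two matrix-vector products per sample, as RR does. On each fixed problem class it improves the known RR bound by a power of the sample size. Among estimators that must serve all bounded problems, the RR exponents of Levin, Naumov and Samsonov cannot be improved.

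## 1 Introduction

Linear stochastic approximation solves a system $\bar A\theta^\star=\bar b$ from observations $Z_1,\dots,Z_n$ by the recursion

$$\theta_t=\theta_{t-1}-\alpha_t\{A(Z_t)\theta_{t-1}-b(Z_t)\}. \tag{1}$$

When $\{Z_t\}$ is a Markov chain and $\alpha_t\equiv\alpha$, the Polyak-Ruppert average $\bar\theta_n^{(\alpha)}$ has a bias of order $\alpha$. The RR estimator $2\bar\theta_n^{(\alpha)}-\bar\theta_n^{(2\alpha)}$ cancels this term.

To measure what is left, put $\varepsilon(z)=A(z)\theta^\star-b(z)$. The *remainder* of an estimator $\hat\theta$ with burn-in $n_0$ is

$$D=\bar A(\hat\theta-\theta^\star)+\frac1{n-n_0}\sum_{t=n_0+1}^n\varepsilon(Z_t). \tag{2}$$

The sum in (2) produces the asymptotically optimal covariance, so $D$ is the second-order error.

Levin, Naumov and Samsonov (2025, Theorem 2) bound the $p$-th moment of the RR error. Let $\tau$ be the mixing time. Up to logarithms and powers of $p$ and $\tau$, their proof gives, for $n_0=n/2$,

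$$\mathbb E^{1/p}\|D\|^p\lesssim \alpha^{-1/2}n^{-1}+\alpha^{1/2}n^{-1/2}+\alpha^{3/2}+e^{-c\alpha n},\qquad\text{provided }\alpha\lesssim (p\tau)^{-1}. \tag{3}$$

For $\alpha=n^{-\beta}$ with $\beta\in[1/2,1)$, this yields $\mathbb E\|D\|^2\lesssim n^{\beta-2}$, a rate they also observe numerically. The step-size condition then allows moments up to order about $n^\beta$. An estimator tuned for a higher moment therefore has a larger remainder, even in mean square.

It is not clear from (3) whether this loss is necessary. More runs, varying step sizes and signed weights might cancel the rare large excursions of (1), just as they cancel the bias. We show that they help by a precise amount.

Suppose that $\|I-\bar A\|\le\rho<1$ and $\|I-A(z)\|\le\Lambda$, where $\Lambda>1$. Set

$$N=n/\tau,\qquad \gamma=\frac{\log(1/\rho)}{\log\Lambda}.$$

Among all linear combinations of LSA iterates whose $L^p$ error has the Gaussian size $\sqrt{p/N}$, the smallest worst-case remainder is

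$$\mathbb E^{1/2}\|D\|^2\asymp \frac1{\sqrt N}\Big(\frac pN\Big)^{(1+\gamma)/2}. \tag{4}$$

This holds for $(N^\gamma\log^4N)^{1/(1+\gamma)}\le p\le N/\log^4N$. For smaller $p$, the answer is $1/N$ up to a factor $\log^2N$. Our contributions are the following.

- We prove an inequality between the remainder and the $p$-th moment that holds for all step sizes and weights (Theorem 1). It also applies to deviation bounds and to the excess mean-squared error.
- We deduce that the pair of RR exponents above is optimal among estimators that do not depend on $\Lambda$ (Corollary 1). In particular, a remainder $n^{-3/4}$ rules out moments of order $n^{1/2+\delta}$, for any $\delta>0$.
- We construct a one-pass estimator that attains the lower bound for each $(\rho,\Lambda)$, with constants free of the dimension and the mixing time (Theorem 2 and Corollary 2).

## 2 Related Work

RR extrapolation was analyzed for SGD by Dieuleveut, Durmus and Bach (2020), and for Markovian LSA by Huo, Chen and Xie (2023). A second-order term $n^{-3/4}$ was obtained for ROOT-SGD by Li et al. (2022), for RR with independent noise by Sheshukova et al. (2025), and for RR with Markovian noise by Levin, Naumov and Samsonov (2025). The last paper is our starting point. For independent noise, Butyrin et al. (2025) prove a moment bound with second-order term $p^{3/2}n^{-5/6}$, again with step sizes that depend on $p$.

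The leading term is locally minimax optimal (Mou et al. 2022). The exponent $3/4$ is only a best known rate, as Suvorikova et al. (2026) point out. Belomestny, Naumov and Samsonov (2026) give lower bounds on the Gaussian approximation of the Polyak-Ruppert average under a prescribed step-size rule.

The closest lower bounds concern heavy tails. Srikant and Ying (2019) and Durmus et al. (2021) show that constant-step iterates can have unbounded high moments. Chen, Maguluri and Zubeldia (2025), Khodadadian and Zubeldia (2025), and Agrawal, Maguluri and Zubeldia (2026) treat polynomially decreasing steps. These results concern a single run or its average. We borrow from them the idea of forcing a long stretch of expansive matrices. To our knowledge, no earlier lower bound relates high moments to the second-order error over all step sizes and weights.

Viewing a linear iterative method as a polynomial approximation of $1/z$ is classical; see Driscoll, Toh and Trefethen (1998) and Arjevani, Shalev-Shwartz and Shamir (2016). Our construction combines Le Cam's one-step correction, stochastic Neumann series (Agarwal, Bullins and Hazan 2017), and geometrically sized batches (Frostig et al. 2015). Its error has the product form familiar from debiased estimation (Chernozhukov et al. 2018).

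## 3 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|X\|_q=\mathbb E^{1/q}\|X\|^q$. Let $\mathcal F_t$ be the $\sigma$-field generated by $Z_0,\dots,Z_t$. Intervals $(s,t]$ consist of integers. For an interval $\mathcal I$, the averages of $A(Z_t)$, $b(Z_t)$ and $\varepsilon(Z_t)$ over $t\in\mathcal I$ are denoted by $A_{\mathcal I}$, $b_{\mathcal I}$ and $\varepsilon_{\mathcal I}$. The limiting covariance of $n^{-1/2}\sum_{t\le n}\varepsilon(Z_t)$ is $\Sigma_\varepsilon^{(\mathrm M)}$.

From now on, $c$ and $C$ are positive constants that depend only on $\rho$ and $\Lambda$ and may change between lines. We take $n_0=0$ in (2) unless stated otherwise.

## 4 Lower Bounds for Extrapolation Schemes

Fix $0<\rho<1<\Lambda$ and an integer $\tau\ge1$. Let $\mathcal P$ be the class of problems, in any dimension, that satisfy the following assumptions.

**UGE 1.** $\{Z_t\}$ is a Markov chain on a Polish space, with kernel $\mathrm Q$, invariant law $\pi$ and any initial law. For all $z,z'$, it holds that $\frac12\|\mathrm Q^\tau(z,\cdot)-\mathrm Q^\tau(z',\cdot)\|_{\rm TV}\le\frac14$.

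**A1.** $\pi(A)=\bar A$, $\|I-\bar A\|\le\rho$, and $\sup_z\|I-A(z)\|\le\Lambda$.

**A2.** $\pi(b)=\bar b$, $\theta_0=0$, $\|\theta^\star\|\le1$, and $\sup_z\|\varepsilon(z)\|\le1$.

These are the assumptions of Levin, Naumov and Samsonov (2025) in normalized form. Indeed, if $-\bar A$ is Hurwitz, then $I-\alpha\bar A$ contracts a suitable Euclidean norm for small $\alpha$. Multiplying $(A,b)$ by this $\alpha$ and changing coordinates affinely gives A1 and A2 for some $\rho$ and $\Lambda$.

An *extrapolation scheme* is a finite linear combination of iterates $\theta_t$, $t\le n$, from runs of (1) on the same data. Each run has its own nonnegative step-size sequence. The number of runs, the step sizes and the real weights are deterministic. They may depend on $n,p,\rho,\Lambda$ and $\tau$.

**Lemma 1.** *The extrapolation schemes are exactly the estimators*

$$\hat\theta=\sum_{\emptyset\ne S\subset\{1,\dots,n\}}c_SW_S,\qquad W_{\{s_1<\dots<s_r\}}=A(Z_{s_r})\cdots A(Z_{s_2})\,b(Z_{s_1}), \tag{5}$$

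*with real coefficients $c_S$.*

*Proof.* Unrolling (1) gives $\theta_t=\sum_{\emptyset\neq S\subset\{1,\dots,t\}}(-1)^{|S|-1}\big(\prod_{s\in S}\alpha_s\big)W_S$. Conversely, let $\theta_n^U$ be the last iterate of the run with step $\alpha>0$ on $U$ and step $0$ elsewhere. Inclusion-exclusion gives $\sum_{U\subset S}(-1)^{|U|-1}\theta_n^U=\alpha^{|S|}W_S$. ∎

The class contains weighted averaging and RR of any order. By (5), it also contains momentum, mini-batching, deterministic restarts and ROOT-SGD for linear problems. For a scheme $\hat\theta$, define

$$\mathcal R(\hat\theta)=\sup_{\mathcal P}\|D\|_2,\qquad \mathcal M_p(\hat\theta)=\sup_{\mathcal P}\|\hat\theta-\theta^\star\|_p .$$

**The example.** Identify $\mathbb R^2$ with $\mathbb C$, so that a complex number $w$ acts as a real $2\times2$ matrix of norm $|w|$. Put $\lambda=(1-1/\tau)^3$. Let $Z_t=(\sigma_t,\eta_t)$ consist of two independent stationary chains on $\{-1,1\}$, each of which keeps its value with probability $(1+\lambda)/2$. For $u,w\in\mathbb C$, the problem $\mathsf H(u,w)$ is

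$$A(\sigma,\eta)=1-u-w\sigma,\qquad b(\sigma,\eta)=A(\sigma,\eta)-\eta. \tag{6}$$

Here $\bar A=1-u$, $\theta^\star=1$ and $\varepsilon=\eta$. The problem belongs to $\mathcal P$ if $|u|\le\rho$ and $|u|+|w|\le\Lambda$ (see Appendix A.1). For $\tau=1$, the observations are independent.

**Theorem 1.** *Let $1\le p\le N/2$ be an integer, let $n_0\le n/2$, and let $\hat\theta$ be any extrapolation scheme. Suppose that*

- *$\|D\|_2\le R$ on $\mathsf H(u,0)$ for all $|u|=\rho$;*
- *$\|\hat\theta-\theta^\star\|_p\le M$ on $\mathsf H(0,w)$ for all $|w|=\Lambda$.*

*Then, for every integer $k\ge0$,*

$$\frac{2p}{3N}\le128\,M\Lambda^{-k}+\frac{\sqrt{3p}}{1-\rho}\,R\,\rho^{-k}. \tag{7}$$

*In particular,*

$$R\ge\frac{\rho(1-\rho)}6\,\frac{\sqrt p}N\,\min\Big\{1,\Big(\frac p{384MN}\Big)^\gamma\Big\}. \tag{8}$$

*Both conclusions remain true if the second hypothesis is replaced by $\mathbb P(\|\hat\theta-\theta^\star\|\ge128M)<64^{-p}/(4\tau)$ on the same problems.*

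*Proof sketch.* The weight that (5) gives to $b(Z_t)$ depends only on later matrices. Suppose the last $p\tau$ matrices all equal $1-w$. A weighted sum of the last $p\tau$ weights is then a polynomial $f(w)$.

A small remainder forces $f(u)\approx\nu/(1-u)$ on $|u|=\rho$, where $\nu\asymp p/N$. The chain can stay in one state for $p\tau$ steps with probability $e^{-O(p)}$, so the $p$-th moment bounds $f$ on $|w|=\Lambda$. The pole of $1/(1-u)$ lies between the two circles. Cauchy's estimate for the $k$-th Taylor coefficient turns this conflict into (7). Appendix A.2 gives the full proof. ∎

The same example yields three further bounds.

**Proposition 1.** *Let $N\ge2$ and let $\hat\theta$ be any extrapolation scheme.*

*(a) It holds that $\mathcal R(\hat\theta)\ge\rho/(13N)$.*

*(b) On each problem $\mathsf H(u,0)$ with $|u|\le\rho$,*

$$\mathbb E\|\bar A(\hat\theta-\theta^\star)\|^2\ge\frac{\operatorname{Tr}\Sigma_\varepsilon^{(\mathrm M)}}n+\frac12\|D\|_2^2-\frac{34}{(1-\rho)^2N^2}.$$

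*(c) If $\mathcal M_p(\hat\theta)\le M$ for some $p\ge1$, then on some problem $\mathsf H(u,0)$ with $|u|=\rho$,*

$$\|\mathbb E\hat\theta-\theta^\star\|\ge(2M)^{-\gamma}\,8^{-\gamma N/p}.$$

The proof is in Appendix A.3. Note that the first hypothesis of Theorem 1 does not involve $\Lambda$. We may therefore choose $\Lambda$ after the scheme is fixed.

**Corollary 1.** *Fix $\rho$, $\tau$ and $\beta\in(0,1)$. Let $\hat\theta_n$ be extrapolation schemes, with burn-in at most $n/2$, such that $\mathbb E\|D\|^2\le n^{\beta-2+o(1)}$ uniformly over the problems $\mathsf H(u,0)$, $|u|=\rho$. Then for every $s\in(\beta,1)$ and $r>0$ there is $\Lambda$ such that*

$$\mathcal M_{\lceil n^s\rceil}(\hat\theta_n)\ge n^r\quad\text{for all large }n.$$

*Proof.* Apply (7) with $p=\lceil n^s\rceil$ and $k=\lfloor(s-\beta)\log n/(4\log(1/\rho))\rfloor$. The last term of (7) is at most $n^{s-1-(s-\beta)/4+o(1)}=o(p/N)$. Hence $\mathcal M_p(\hat\theta_n)\ge p\Lambda^k/(384N)$ for large $n$. This exceeds $n^r$ if $\Lambda$ is large enough. ∎

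**Discussion.** Take RR with $\alpha=n^{-\beta}$ and $\beta\in[1/2,1)$. By (3), it satisfies the hypothesis of Corollary 1. For every $\Lambda$ and every $s<\beta$, its $L^{n^s}$ error stays bounded on the problems (6) (Durmus et al. 2025, Proposition 9). Corollary 1 shows that no scheme with the same remainder can extend this to any $s>\beta$, even if polynomial growth is allowed. The term $\alpha^{-1/2}n^{-1}$ and the condition $\alpha\lesssim1/p$ in (3) are thus jointly optimal in their exponents.

Proposition 1(b) shows that a remainder much larger than $1/N$ is a real loss in mean-squared error. Part (c) concerns the transient term of (3), which is $e^{-cN/p}$ at the largest admissible step size. No scheme with bounded $L^p$ error improves on it, apart from the constant in the exponent. Consequently, bounded $L^p$ error and mean-squared error $O(1/N)$ can hold together only if $p\le CN/\log N$, up to the constants in these two bounds.

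## 5 Analysis of an Optimal Scheme

For fixed $\Lambda$, the bound (8) leaves room for a gain of $(p/(MN))^\gamma$ over the rate $\sqrt p/N$. We now show that this gain can be achieved.

**A mini-batch solver.** Take an interval $\mathcal I$, a degree $k\ge1$ and a bounded function $g$ with values in $\mathbb R^d$. Put $\ell=\lfloor|\mathcal I|/k\rfloor$, and let $\mathcal B_1,\dots,\mathcal B_k$ be the first $k$ consecutive batches of length $\ell$ in $\mathcal I$. Define

$$x_0=0,\qquad x_i=x_{i-1}-\frac1\ell\sum_{t\in\mathcal B_i}\{A(Z_t)x_{i-1}-g(Z_t)\},\qquad \mathsf S_{\mathcal I,k}[g]=x_k. \tag{9}$$

The output approximates $\bar A^{-1}\pi(g)$. We use it with $g=b$ and with $g$ equal to a constant vector.

**A one-step estimator.** For disjoint intervals $\mathcal I^-,\mathcal I,\mathcal I^+$ in increasing time order, set

$$\vartheta=\mathsf S_{\mathcal I^-,k^-}[b],\qquad r=b_{\mathcal I}-A_{\mathcal I}\vartheta,\qquad \Theta(\mathcal I^-,k^-;\mathcal I;\mathcal I^+,k^+)=\vartheta+\mathsf S_{\mathcal I^+,k^+}[r]. \tag{10}$$

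Earlier data provide the pilot $\vartheta$. Later data apply an approximation of $\bar A^{-1}$ to the residual $r$.

**The scheme.** Let $y_j=N2^{-j}$ and $t_j=\lfloor n2^{-j}\rfloor$. Let $J$ be the largest integer with $y_J\ge\log^2N$. The blocks

$$\mathcal I_j=(t_{j+1},t_j],\qquad \mathcal I'_j=(n-t_j,\,n-t_{j+1}],\qquad 1\le j\le J+1,$$

have length $m_j=t_j-t_{j+1}$ and shrink towards the two ends of the sample. Given integers $p\ge2$ and $k\ge0$, choose the degrees

$$\bar k=\Big\lceil\frac{\log N}{\log(1/\rho)}\Big\rceil,\qquad k_j=\min\{\bar k,\;k+\lceil\chi y_j/p\rceil\}.$$

The constant $\chi>0$ depends only on $\rho$ and $\Lambda$ and is fixed in Appendix B.2. Finally, set

$$\hat\theta^{(p,k)}=\sum_{j=1}^J\frac{m_j}n\Big\{\Theta(\mathcal I_{j+1},k_j;\mathcal I_j;\mathcal I'_1,\bar k)+\Theta(\mathcal I_1,\bar k;\mathcal I'_j;\mathcal I'_{j+1},k_j)\Big\}. \tag{11}$$

Each matrix $A(Z_t)$ is applied only to vectors built from earlier observations. Hence (11) has the form (5) and is an extrapolation scheme.

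Since $\mathsf S_{\mathcal I'_1,\bar k}$ is linear, it can be applied once, to the weighted sum of the residuals from the first half. The scheme then takes one pass, stores a bounded number of vectors, and uses at most two matrix-vector products per sample.

**Theorem 2.** *Assume UGE 1, A1 and A2. There is $N_0=N_0(\rho,\Lambda)$ such that, for $N\ge N_0$, $2\le q\le p\le N/\log^4N$ and $k\ge0$, the scheme (11) satisfies*

$$\|D\|_q\le\frac CN\Big\{\sqrt{pq}\,\rho^k+q\log^2N+\mathbf 1_{\{q>2\}}\,q\Lambda^k\Big\}, \tag{12}$$

$$\|\hat\theta^{(p,k)}-\theta^\star\|_q\le C\Big\{\sqrt{q/N}+q\Lambda^k/N\Big\}. \tag{13}$$

*Proof sketch.* A solver of degree $k$ has truncation error $\rho^k$ on typical data, and its output is at most of order $\Lambda^k$ on any data. The remainder of (10) is a sum of products of two errors.

On a block of length about $p\tau$, truncation contributes $\sqrt p\,\rho^k/N$ to the $L^2$ remainder, and atypical data contribute $p\Lambda^k/N$ to the $L^p$ error. Shorter blocks contribute geometrically less. On longer blocks, atypical data are rare enough that the degree can grow linearly with the length. The complete argument is in Appendix B. ∎

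Theorems 1 and 2 together identify the best possible remainder,

$$\mathcal R^\star(p,M)=\inf\{\mathcal R(\hat\theta):\ \hat\theta\text{ is an extrapolation scheme with }\mathcal M_p(\hat\theta)\le M\}.$$

**Corollary 2.** *There is $C_1=C_1(\rho,\Lambda)$ such that, for $N\ge N_0$, integers $2\le p\le N/\log^4N$ and $M\ge C_1\sqrt{p/N}$,*

$$\frac cN\Big\{\sqrt p\Big(\frac p{MN}\Big)^\gamma+1\Big\}\le\mathcal R^\star(p,M)\le\frac CN\Big\{\sqrt p\Big(\frac p{MN}\Big)^\gamma+\log^2N\Big\}.$$

*Proof.* The lower bound follows from (8) and Proposition 1(a).

For the upper bound, let $C_2\ge1$ be the constant in (13), and put $C_1=2C_2$. Take the largest integer $k$ with $C_1p\Lambda^k\le MN$. It is nonnegative because $p\le N$. Then (13) gives $\mathcal M_p(\hat\theta^{(p,k)})\le M$. Maximality of $k$ gives $\rho^k\le\rho^{-1}(C_1p/(MN))^\gamma$. It remains to apply (12) with $q=2$. ∎

**Discussion.** The choice $M=C_1\sqrt{p/N}$ gives (4). The same estimator then has $L^q$ error at most $C\sqrt{q/N}$ for all $2\le q\le p$ at once.

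For comparison, the RR bound (3) with $\alpha\asymp n^{-1/2}$ gives the remainder $n^{-3/4}$ and allows orders up to $\sqrt n$. If $\gamma<1$, the optimal remainder at order $p\asymp\sqrt N$ is $N^{-3/4-\gamma/4}$. Conversely, the remainder $N^{-3/4}$ is compatible with Gaussian-size moments exactly up to order $N^{1-1/(2+2\gamma)}$. Both gains vanish as $\gamma\to0$, in agreement with Corollary 1.

**Remark 1.** The lower bound depends on the linear form (5). Suppose the outputs of the solvers on $\mathcal I_{j+1}$ and $\mathcal I'_{j+1}$ are projected onto the centered balls of radius $1$ and $\|r\|/(1-\rho)$, respectively. These balls contain the targets. The second case of (20) below can then be replaced by a constant, which is at most $C\sqrt{q\tau/\ell}$ in that case. The term $q\Lambda^k$ drops out of (12), and $k=\bar k$ gives $\|D\|_q\le Cq\log^2N/N$ for all $2\le q\le p$. So there is a polynomial gap between extrapolation schemes and methods that use projections.

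## 6 Conclusion

We found the trade-off between the second-order error and the $p$-th moment over all linear combinations of Markovian LSA iterates. It is governed by the exponent $\gamma=\log(1/\rho)/\log\Lambda$, and the known RR bounds correspond to the limit $\gamma\to0$.

Logarithmic gaps remain for small $p$ and for $p>N/\log^4N$. Our upper bound concerns the remainder, and we have not proved a matching upper bound for the excess mean-squared error. Finally, the example uses rotations, so the trade-off for symmetric matrices $A(z)$ remains open.

## Appendix A. Lower bounds

### A.1 Properties of the example

Each coordinate of the chain can be generated as follows. At each time, independently of the past, it is *refreshed* with probability $1-\lambda$, meaning that it is replaced by a new uniform sign. Otherwise it keeps its value. Hence $\mathbb E\eta_t=0$ and $\mathbb E\eta_s\eta_t=\lambda^{|s-t|}$, with the convention $0^0=1$.

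We will use the bounds

$$\frac1\tau\le1-\lambda\le\frac3\tau,\qquad \lambda\le e^{-3/\tau},\qquad \frac{1+\lambda}2\ge8^{-1/\tau}. \tag{14}$$

The last one follows from $1-x/2\ge2^{-x}$ for $x\in[0,1]$, applied with $x=1-\lambda$.

Within $\tau$ steps, both coordinates are refreshed with probability at least $1-2e^{-3}>3/4$. This proves UGE 1. Assumptions A1 and A2 are immediate from (6).

Grouping the terms of (5) by $s_1$ gives $\hat\theta=\sum_{t=1}^nK_t\,b(Z_t)$, where $K_t$ is a polynomial in $A(Z_{t+1}),\dots,A(Z_n)$. On $\mathsf H(u,w)$, it follows that

$$\hat\theta-\theta^\star=-G-\sum_{t=1}^nK_t\eta_t,\qquad G=1-\sum_{t=1}^nK_tA(Z_t). \tag{15}$$

The complex numbers $G$ and $K_t$ depend only on the path $\sigma=(\sigma_t)$.

For $\zeta\in\mathbb C$, let $K_t(\zeta)$ be the value of $K_t$ when $A(Z_s)=1-\zeta$ for all $s>t$. It is a polynomial in $\zeta$ that depends only on the scheme.

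### A.2 Proof of Theorem 1

Put $m=p\tau$ and $n_1=n-m$, so that $n_1\ge n_0$. Define

$$v_t=1-\lambda^{t-n_1},\qquad f(\zeta)=\sum_{t=n_1+1}^nv_tK_t(\zeta),\qquad \nu=\frac1{n-n_0}\sum_{t=n_1+1}^nv_t.$$

By (14), $\sum_{j\ge1}\lambda^j\le\tau/3\le m/3$. Therefore $\nu\ge2p/(3N)$.

*Step 1: the inner circle.* Let $Y=\sum_{s=n_1+1}^n(\eta_s-\lambda\eta_{s-1})$. Its terms are martingale differences with variance $1-\lambda^2$, so $\mathbb EY=0$ and $\mathbb EY^2=m(1-\lambda^2)$.

The expectation $\mathbb E[\eta_t(\eta_s-\lambda\eta_{s-1})]$ equals $(1-\lambda^2)\lambda^{t-s}$ for $t\ge s$, and $0$ for $t<s$. Summing over $s$ gives $\mathbb E[\eta_tY]=(1+\lambda)v_t$ for $t>n_1$, and $\mathbb E[\eta_tY]=0$ for $t\le n_1$.

Since $\sigma$ and $\eta$ are independent, (2) and (15) yield

$$\mathbb E[DY\mid\sigma]=(1+\lambda)\Big(\nu-\bar A\sum_{t>n_1}v_tK_t\Big).$$

By Cauchy-Schwarz and (14), on every problem $\mathsf H(u,w)$,

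$$\Big|\nu-\bar A\sum_{t>n_1}v_tK_t\Big|^2\le\frac{m(1-\lambda)}{1+\lambda}\,\mathbb E[|D|^2\mid\sigma]\le3p\,\mathbb E[|D|^2\mid\sigma]. \tag{16}$$

On $\mathsf H(u,0)$ we have $K_t=K_t(u)$ and $\bar A=1-u$. Hence

$$\max_{|u|=\rho}\Big|f(u)-\frac\nu{1-u}\Big|\le\frac{\sqrt{3p}}{1-\rho}\,R. \tag{17}$$

*Step 2: the outer circle.* Consider $\mathsf H(0,w)$ with $|w|=\Lambda$. Let $E=\{\sigma_t=1\text{ for }n_1<t\le n\}$. By (14), $\mathbb P(E)\ge\frac128^{-p}$. On $E$, we have $K_t=K_t(w)$ for all $t>n_1$.

Let $T$ be the first refresh time of $\eta$ after $n_1$, so that $\mathbb P(T\le t)=v_t$. Put $S_j=\sum_{t=j}^nK_t(w)$, with $S_j=0$ for $j>n$. Then $\mathbb ES_T=f(w)$.

Condition on a path $\sigma$ in $E$, on $T=j\le n$, and on $\eta_0,\dots,\eta_{j-1}$. The two continuations $\eta_j=\dots=\eta_n=\pm1$ each have conditional probability at least $\frac128^{-p}$. By (15), they give the errors $X\mp S_j$, with the same $X$.

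By convexity, $|X-S_j|^p+|X+S_j|^p\ge2|S_j|^p$. Taking expectations and applying Jensen's inequality, we obtain

$$M^p\ge\mathbb P(E)\,8^{-p}\,\mathbb E|S_T|^p\ge\tfrac12\,64^{-p}|f(w)|^p.$$

Consequently,

$$\max_{|w|=\Lambda}|f(w)|\le128M. \tag{18}$$

We next derive (18) from the deviation hypothesis. Since $f(w)=\mathbb ES_T$, there is a deterministic $j\in(n_1,n]$ with $|S_j|\ge|f(w)|$.

Condition only on a path $\sigma$ in $E$ and on $\eta_0,\dots,\eta_{j-1}$. Each of the two constant continuations has probability at least $\frac{1-\lambda}2\,8^{-p}\ge8^{-p}/(2\tau)$. One of them gives an error of modulus at least $|S_j|$. Thus

$$\mathbb P\big(|\hat\theta-\theta^\star|\ge|f(w)|\big)\ge64^{-p}/(4\tau),$$

and the deviation hypothesis again implies (18).

*Step 3: comparison of coefficients.* Let $f_k$ be the $k$-th Taylor coefficient of $f$ at $0$. Every Taylor coefficient of $\nu/(1-u)$ equals $\nu$. Cauchy's estimate, applied to (18) and (17), gives

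$$|f_k|\le128M\Lambda^{-k},\qquad |f_k-\nu|\le\frac{\sqrt{3p}}{1-\rho}\,R\,\rho^{-k}.$$

Adding these inequalities and using $\nu\ge2p/(3N)$ proves (7).

To prove (8), take the smallest $k\ge0$ with $\Lambda^k\ge384MN/p$. Then (7) gives $R\ge(1-\rho)\sqrt p\,\rho^k/(3\sqrt3N)$. Minimality of $k$ and the identity $\rho=\Lambda^{-\gamma}$ give $\rho^k\ge\rho\min\{1,(p/(384MN))^\gamma\}$. ∎

### A.3 Proof of Proposition 1

*(a)* Use (16) with $p=1$, and write $\mathcal R=\mathcal R(\hat\theta)$. On $\mathsf H(\rho,0)$, it gives

$$|\nu-(1-\rho)f(\rho)|\le\sqrt3\,\mathcal R.$$

On $\mathsf H(0,\rho)$, integrate (16) over $E$, which has probability at least $1/16$. This gives

$$|\nu-f(\rho)|\le4\sqrt3\,\mathcal R.$$

Eliminating $f(\rho)$ yields $\rho\nu\le5\sqrt3\,\mathcal R$. The claim follows from $\nu\ge2/(3N)$.

*(b)* Here $\operatorname{Tr}\Sigma_\varepsilon^{(\mathrm M)}=\varsigma^2:=(1+\lambda)/(1-\lambda)\le2\tau$. Put

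$$W=\frac1n\sum_{t=1}^n\eta_t,\qquad V=\frac{\lambda(\eta_1+\eta_n)}{n(1-\lambda)}.$$

Summing geometric series shows that $\mathbb E[(W+V)\eta_t]=\varsigma^2/n$ for every $1\le t\le n$. Also, $|V|\le2/N$ and $\mathbb E[VW]\le2/N^2$. Hence $\mathbb EW^2\ge\varsigma^2/n-2/N^2$.

By (15), $D=-\bar AG+\sum_t(1/n-\bar AK_t)\eta_t$. The coefficients of the $\eta_t$ are deterministic and sum to $G$. Therefore $\mathbb E[D(W+V)]=G\varsigma^2/n$.

Since $\mathbb ED=-\bar AG$, we have $|G|\le\|D\|_2/(1-\rho)$. It follows that

$$|\mathbb E[DW]|\le\frac{4\|D\|_2}{(1-\rho)N}.$$

Now expand $\mathbb E|\bar A(\hat\theta-\theta^\star)|^2=\mathbb E|D-W|^2$ and use $8xy\le x^2/2+32y^2$.

*(c)* The polynomial $G(\zeta)=1-(1-\zeta)\sum_{t=1}^nK_t(\zeta)$ satisfies $G(1)=1$.

On $\mathsf H(0,w)$, the event $\{\sigma_1=\dots=\sigma_n=1\}$ has probability at least $\frac128^{-N}$. On this event, the conditional mean of the error is $-G(w)$. Jensen's inequality gives $|G(w)|\le2M\,8^{N/p}$ for $|w|=\Lambda$.

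Hadamard's three-circles theorem, with radii $\rho<1<\Lambda$, yields

$$1=|G(1)|^{1+\gamma}\le\max_{|u|=\rho}|G(u)|\cdot\big(2M\,8^{N/p}\big)^\gamma.$$

On $\mathsf H(u,0)$, the bias equals $-G(u)$, which proves the claim. ∎

## Appendix B. Results for the optimal scheme

### B.1 Technical lemmas

We use one external result, the vector Hoeffding inequality of Durmus et al. (2025, Lemma 9).

**Lemma 2.** *Assume UGE 1. Let $h$ be a measurable function with values in $\mathbb R^d$, such that $\pi(h)=0$ and $\sup_z\|h(z)\|\le H$. Then, for every initial law, $\ell\ge1$ and $x\ge0$,*

$$\mathbb P\Big(\Big\|\frac1\ell\sum_{t=1}^\ell h(Z_t)\Big\|\ge x\Big)\le2\exp\Big(-\frac{\ell x^2}{128\tau H^2}\Big). \tag{19}$$

Integrating (19) shows that the $L^q$ norm of this average is at most $CH\sqrt{q\tau/\ell}$ for $q\ge2$. By the Markov property, both bounds hold conditionally on $\mathcal F_s$ for any interval that starts after time $s$. In that case, $h$ may depend on $\mathcal F_s$.

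**Lemma 3.** *Assume UGE 1 and A1. There are constants $\kappa>0$, $L\ge1$ and $L_0\ge2L$, depending only on $\rho$ and $\Lambda$, with the following property. In (9), suppose that $\ell\ge L_0\tau$. Put $x^\star=\bar A^{-1}\pi(g)$, and let $H\ge\|x^\star\|+\sup_z\|A(z)x^\star-g(z)\|$. Then, for every initial law and every $q\ge2$,*

$$\|\mathsf S_{\mathcal I,k}[g]-x^\star\|_q\le CH\delta,\qquad
\delta=\begin{cases}\rho^k+\sqrt{q\tau/\ell}&\text{if }\ell\ge Lq\tau,\\[2pt] \Lambda^k\exp\{-\kappa k\ell/(q\tau)\}&\text{if }\ell<Lq\tau.\end{cases} \tag{20}$$

*In particular, the second case does not occur for $q=2$.*

*Proof.* Put $e_i=x_i-x^\star$ and $B_i=I-A_{\mathcal B_i}$. Let $h_i$ be the average over $\mathcal B_i$ of the centered function $A(z)x^\star-g(z)$. Then

$$e_i=B_ie_{i-1}-h_i,\qquad \|e_0\|\le H,\qquad \|h_i\|\le H.$$

Write $\omega=\sqrt{q\tau/\ell}$. Apply Lemma 2 to $h_i$, and conditionally to $z\mapsto(\bar A-A(z))e_{i-1}$. Since $\|\bar A-A(z)\|\le2\Lambda$, there is $C_0=C_0(\Lambda)$ such that

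$$\|e_i\|_q\le(\rho+C_0\omega)\|e_{i-1}\|_q+C_0\omega H. \tag{21}$$

Choose $L\ge1$ so that $C_0L^{-1/2}\le(1-\rho)/2$.

*Case $\ell\ge Lq\tau$.* Here $\rho+2C_0\omega\le1$, so (21) gives $\|e_i\|_q\le H$ by induction. Substituting this into (21) yields $\|e_i\|_q\le\rho\|e_{i-1}\|_q+2C_0\omega H$. Iterating proves the first case of (20).

*Case $\ell<Lq\tau$.* Let $v$ be a unit vector determined before the batch $\mathcal B_i$. We always have $\|B_iv\|\le\Lambda$. By (19), the conditional probability that $\|B_iv\|>1$ is at most $2e^{-c_0\ell/\tau}$, where $c_0=(1-\rho)^2/(512\Lambda^2)$. Set

$$\kappa=\tfrac12\min\{c_0,\,L^{-1}\log\Lambda\},\qquad L_0=\max\{2L,\,\kappa^{-1}\log3\}.$$

The inequality $q>\ell/(L\tau)$ implies $1\le\Lambda^qe^{-2\kappa\ell/\tau}$. The conditional expectation of $\|B_iv\|^q$ is therefore at most

$$1+2\Lambda^qe^{-c_0\ell/\tau}\le3\Lambda^qe^{-2\kappa\ell/\tau}\le\mu^q,\qquad\text{where }\mu=\Lambda e^{-\kappa\ell/(q\tau)}.$$

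It follows that $\|e_i\|_q\le\mu\|e_{i-1}\|_q+H$. Moreover, $\mu\ge\Lambda e^{-\kappa L}\ge\sqrt\Lambda$. Summing the geometric series gives $\|e_k\|_q\le H\mu^k/(1-\Lambda^{-1/2})$, which is the second case of (20). ∎

**Lemma 4.** *Assume UGE 1, A1 and A2. Suppose that both solvers in (10) have batch length at least $L_0\tau$, and let $\delta^-$ and $\delta^+$ be their values of $\delta$ in (20). Then, with $s=\sqrt{q\tau/|\mathcal I|}$,*

$$\|\bar A(\Theta-\theta^\star)+\varepsilon_{\mathcal I}\|_q\le C(s\delta^-+s\delta^++\delta^-\delta^+).$$

*Proof.* Put $e=\vartheta-\theta^\star$, so that $r=-\varepsilon_{\mathcal I}-A_{\mathcal I}e$. Then

$$\bar A(\Theta-\theta^\star)+\varepsilon_{\mathcal I}=(\bar A-A_{\mathcal I})e+\bar A\big(\mathsf S_{\mathcal I^+,k^+}[r]-\bar A^{-1}r\big).$$

Lemma 3 with $g=b$ and $H=2$ gives $\|e\|_q\le C\delta^-$. The vector $e$ is determined before $\mathcal I$, so Lemma 2 bounds the $L^q$ norm of the first term by $Cs\delta^-$. It also gives $\|r\|_q\le C(s+\delta^-)$.

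The vector $r$ is determined before $\mathcal I^+$. Apply Lemma 3 conditionally, with $g\equiv r$ and $H=C\|r\|$. The $L^q$ norm of the second term is then at most $C\delta^+\|r\|_q$. ∎

### B.2 Proof of Theorem 2

Set $\chi=\kappa/(32\log\Lambda)$, with $\kappa$ from Lemma 3. Throughout the proof, $N_0$ is taken large enough in terms of $\rho$ and $\Lambda$.

Since $|m_j-\tau y_j/2|<1$, we have $\tau y_j/4\le m_j\le\tau y_j$ for all $j\le J+1$. We also have $J\le C\log N$, $\bar k\le C\log N$ and $\rho^{\bar k}\le1/N$.

*Step 1: the solvers on $\mathcal I_1$ and $\mathcal I'_1$.* Their batch length is at least $c\tau N/\log N$. Because $p\le N/\log^4N$, this exceeds $\tau\max\{Lp,L_0\}$. The first case of (20) applies. Their common value $\delta_*$ of $\delta$ satisfies, for all $j\le J$,

$$\delta_*\le C\sqrt{q\log N/N}\le C\min\Big\{\sqrt{q\log N/y_j},\ \sqrt{q/p}\Big\}. \tag{22}$$

*Step 2: the solvers on $\mathcal I_{j+1}$ and $\mathcal I'_{j+1}$.* Their batch length $\ell_j=\lfloor m_{j+1}/k_j\rfloor$ satisfies

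$$k_j\ell_j\ge\frac{\tau y_j}{16},\qquad \ell_j\ge\frac{\tau y_j}{16\bar k}\ge L_0\tau,$$

where we used $y_j\ge\log^2N$. The definition of $k_j$, the choice of $\chi$ and the condition $q\le p$ give

$$\rho^{k_j}\le\frac1N+\rho^k\rho^{\chi y_j/p},\qquad \Lambda^{k_j}e^{-\kappa k_j\ell_j/(q\tau)}\le\Lambda^{k+1}e^{-\kappa y_j/(32q)}.$$

In either case of (20), their common value $\delta_j$ of $\delta$ therefore satisfies

$$\delta_j\le C\Big\{\sqrt{q\log N/y_j}+\rho^ke^{-cy_j/p}+\mathbf 1_{\{q>2\}}\Lambda^ke^{-cy_j/q}\Big\}. \tag{23}$$

*Step 3: summation over blocks.* Let $\Theta_j$ and $\Theta'_j$ be the two terms with index $j$ in (11). Put

$$D_j=\bar A(\Theta_j-\theta^\star)+\varepsilon_{\mathcal I_j},\qquad D'_j=\bar A(\Theta'_j-\theta^\star)+\varepsilon_{\mathcal I'_j}.$$

Let $U$ be the set of times in $(0,n]$ outside $\bigcup_{j\le J}(\mathcal I_j\cup\mathcal I'_j)$. Then

$$D=\sum_{j=1}^J\frac{m_j}n(D_j+D'_j)+\frac1n\sum_{t\in U}\{\varepsilon(Z_t)-\bar A\theta^\star\}.$$

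We have $|U|\le1+2t_{J+1}\le3\tau\log^2N$. The last term thus has norm at most $9\log^2N/N$.

The bound in Lemma 4 is symmetric in $\delta^-$ and $\delta^+$. With $s_j=\sqrt{q/y_j}$, it gives

$$\|D_j\|_q+\|D'_j\|_q\le C\{s_j\delta_*+\delta_j(s_j+\delta_*)\}.$$

Insert (22) and (23), and use $m_j/n\le y_j/N$. We obtain

$$\frac{m_j}n\big(\|D_j\|_q+\|D'_j\|_q\big)\le\frac CN\Big\{q\log N+\big(\sqrt{qy_j}+y_j\sqrt{q/p}\big)\big(\rho^ke^{-cy_j/p}+\mathbf 1_{\{q>2\}}\Lambda^ke^{-cy_j/q}\big)\Big\}.$$

The numbers $y_j$ form a geometric sequence with ratio $1/2$. Hence $\sum_jy_j^ae^{-cy_j/x}\le Cx^a$ for $a\in\{1/2,1\}$ and every $x>0$. Summing over $j\le J$, with $x=p$ and $x=q$, and using $q\le p$ proves (12).

Finally, $\|\bar A^{-1}\|\le(1-\rho)^{-1}$, so (2) and Lemma 2 give

$$\|\hat\theta^{(p,k)}-\theta^\star\|_q\le C\big(\sqrt{q/N}+\|D\|_q\big).$$

For $q\le p\le N/\log^4N$, both $\sqrt{pq}/N$ and $q\log^2N/N$ are at most $\sqrt{q/N}$. Thus (13) follows from (12). ∎
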